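# Iterative Attacks Do Not Stay in the High SNR Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally linear analyses of adversarial attacks rely on few ReLU switches flipping. Small steps are expected to ensure this for iterative attacks. We show that they do not. Consider a random ReLU network of any fixed depth, with width proportional to the input dimension $N$, with or without a sparsifying front end. For an $\ell_\infty$ budget of relative size $\theta$, where $1/N\ll\theta\le\theta_0$, the iterative attack flips $\Theta(\theta N)$ switches per step on average, for every step size and every starting point. For every fixed $\theta<1$, we also show that the attack has no nondegenerate fixed point, and that every nondegenerate local optimum holds a constant fraction of the neurons exactly at threshold.

## I. Introduction

A ReLU network is a linear classifier whose weights depend on the input through on/off switches. This view supports the linearity explanation of adversarial examples [2], and the analysis of sparsifying front ends by Gopalakrishnan et al. [1]. They call a perturbation *high SNR* if it flips few switches. For two-layer networks with large biases, they prove that a small perturbation of a fixed input has this property [1, Theorem 3]. Their motivation is the iterative attack, which spends a budget $\epsilon$ in steps of size $\delta\ll\epsilon$, and they measure the flips per step along such an attack.

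After the first step, however, the input depends on the weights. We therefore ask: *does the attack remain at high SNR if its steps are small enough?*

It does not, and a single neuron shows why. Take a neuron with a negative weight to the output that the adversary is maximizing. While it is on, the attack works to lower its pre-activation. While it is off, the attack ignores it. The two resulting pre-activations differ by an amount $\lambda$ that is proportional to $\epsilon$ and does not involve $\delta$. If the rest of the network would place the pre-activation in $(0,\lambda)$, neither state is consistent, and the switch must keep flipping. Most of our work goes into making this argument hold for many interacting neurons, across layers and along arbitrary trajectories.

### A. Contributions

- For any fixed depth and small budgets, we determine the average number of flips per step up to constants. It is set by the total budget and not by the step size (Theorem 1).
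- We show that the locally linear model promises a substantial gain at every perturbation, including the optimal one. Flipping switches cancel this gain.
- For all fixed relative budgets below one, we rule out nondegenerate fixed points and show that nondegenerate local optima have linearly many neurons at threshold (Theorem 2).

### B. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\circ$ for the entrywise product, and $Q$ for the Gaussian tail function. Positive constants $c,C$ may change between lines. They depend only on the parameters $H,A$ below, and in Section V also on $\theta$. Standard concentration inequalities are used as in [18].

## II. Related Work

### A. Local Linearity of Random Networks

Gradient steps are known to find adversarial examples in random networks of shrinking width [5], two-layer networks [6], deep networks [7], [8], and smooth convolutional networks [9]. These results concern a short move that changes the label. They do not describe an attack that keeps optimizing, which depends on errors they can neglect.

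### B. Iterative Attacks

Iterative FGSM and PGD [3], [4] are the standard tools for evaluating robustness. Deng et al. [10] study the convergence of projected gradient ascent on smooth two-layer networks. Doldo et al. [11] observe that fixed-step PGD often cycles, and note that smaller steps could allow convergence. In our model, smaller steps do not reduce the order of the switching rate.

Optima at kinks are known in weight space [12]. Numerical and replica computations find extensively many kinks for the perceptron with linear cost [13]. We know of no published rigorous bound on the long-run switching rate of an attack.

### C. Techniques

The sign symmetry of Lemma 1 is used at a fixed input in [14] and [7]. Our Gaussian conditioning follows [8]. Lemma 3 is a uniform version of the quadratic expansion used in least absolute deviation regression [15], and is close in spirit to [16]. The shift $\lambda$ is a reaction term of the kind introduced in [17].

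## III. The Iterative Locally Linear Attack

### A. Problem Setup

Fix $x\in\mathbb R^N$ with $\|x\|=1$. As in the analysis of [1], the front end retains a fixed set of basis vectors whose span contains $x$. It therefore acts as an orthogonal projector $P$ with $Px=x$. The case $P=I$ is an undefended network. Under a perturbation $e$, the network computes
$$h_0=x+Pe,\qquad z_\ell=W_\ell h_{\ell-1},\qquad h_\ell=\mathrm{ReLU}(z_\ell),\qquad y(e)=a^Th_H .$$
We stack all pre-activations in $z(e)\in\mathbb R^{HM}$. The adversary maximizes $y$ over $\mathcal C=[-\epsilon,\epsilon]^N$.

*Assumptions.* Fix $H\ge1$ and $A\ge4$.

1. The $H$ hidden layers have width $M\in[N/A,AN]$ and no biases.
2. The weights are independent. Entries of $W_1$ are $\mathcal N(0,1)$, entries of $W_2,\dots,W_H$ are $\mathcal N(0,2/M)$, and entries of $a$ are uniform signs.
3. $P_{ii}\ge1/A$ for all $i$. This holds for $P=I$, and for any $K\ge N/A$ Walsh–Hadamard vectors.
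4. $\epsilon=\theta/\sqrt N$ with $0<\theta<1$, so that $\|e\|\le\theta\|x\|$.

With probability $1-e^{-cN}$, we have $\|W_1\|\le C\sqrt N$ and $\|W_\ell\|\le C$ for $\ell\ge2$. We use these bounds without comment.

### B. Locally Linear Representation

A *pattern* is a vector $s\in[0,1]^{HM}$. Freezing the switches at $s$ replaces the ReLUs of layer $\ell$ by $D_\ell=\mathrm{diag}(s_\ell)$. The frozen pre-activations are
$$z(s,e)=T(s)W_1(x+Pe),$$
where $T(s)$ has blocks $T_1=I$ and $T_\ell=W_\ell D_{\ell-1}T_{\ell-1}$. Backpropagation gives
$$b_H(s)=a,\qquad v_\ell(s)=D_\ell b_\ell(s),\qquad b_{\ell-1}(s)=W_\ell^Tv_\ell(s).$$
Put $v(s)=v_1(s)$. The projected equivalent weight vector is $g(s)=PW_1^Tv(s)$. The white box attack on this linear model is $\bar e(s)=\epsilon\,\mathrm{sgn}\,g(s)$.

We call $s$ *compatible* with $e$ if $s_j=1$ whenever $z_j(e)>0$ and $s_j=0$ whenever $z_j(e)<0$. In that case $z(e)=z(s,e)$.

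Let $s,s'$ be binary patterns compatible with $e,e'$. The slopes of the ReLU secants between $z(e)$ and $z(e')$ form a *secant pattern* $\tilde s$. It equals $s$ wherever $s=s'$, and
$$z(e')-z(e)=T(\tilde s)W_1P(e'-e),\qquad y(e')-y(e)=g(\tilde s)^T(e'-e).\tag{1}$$

### C. The Attack and Its Gap

The iterative attack of [1] is
$$e_{n+1}=\mathrm{clip}_\epsilon\big(e_n+\delta_n\,\mathrm{sgn}\,g(s_n)\big),$$
where $s_n$ is any binary pattern compatible with $e_n$. For binary classification this is also iterative FGSM, or PGD. We allow any $e_0\in\mathcal C$ and any nonincreasing step sizes $0<\delta_n\le2\epsilon$.

Let $\eta_n=\delta_n/2\epsilon$, and let $F_n$ be the number of switches in which $s_n$ and $s_{n+1}$ differ. For a finite run, write
$$\langle F\rangle=\frac{\sum_n\delta_nF_n}{\sum_n\delta_n}.$$
For a constant step size, this is the plain average.

The improvement promised by the linear model is the *gap*
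$$\Gamma(s,e)=\epsilon\|g(s)\|_1-g(s)^Te=\sum_i|g_i(s)|\,|\bar e_i(s)-e_i| .$$
A step moves each coordinate at least a fraction $\eta_n$ of the way to $\bar e(s_n)$. Hence
$$g(s_n)^T(e_{n+1}-e_n)\ge\eta_n\Gamma(s_n,e_n).\tag{2}$$
Since $\|g(s)\|\le CN$, all gaps and the oscillation of $y$ on $\mathcal C$ are at most $C\theta N$.

### D. A Sign Symmetry

To *reflect* a neuron is to negate its incoming and outgoing weights. A pattern is *live* if it has at least $M/A$ ones in every layer. Let $s^0$ be the pattern of the clean input.

**Lemma 1.** *Fix a live pattern $s$, and let $e=0$ or $e=\bar e(s)$. The signs of $z(s,e)$ are uniform on $\{\pm1\}^{HM}$ and independent of every reflection-invariant event.*

*Consequently, a reflection-invariant statement about the weights and $s^0$ has the same probability, up to $e^{-cN}$, when $s^0$ is replaced by an independent uniform binary pattern.*

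*Proof.* Reflecting neuron $j$ preserves the law of the weights, and also $g(s)$ and $e$. It negates $z_j(s,e)$ and fixes the other entries. The entries are almost surely nonzero, being conditionally Gaussian (see (11) when $e=\bar e(s)$). This proves the first claim.

For binary $s$, we have $s^0=s$ exactly when the signs of $z(s,0)$ match $s$. Summing over live binary $s$ gives the second claim. ∎

## IV. Analysis for Small Budgets

**Theorem 1.** *There is $\theta_0=\theta_0(H,A)>0$ such that, if $\theta\le\theta_0$ and $\theta N\to\infty$, the following hold with probability tending to one.*

1. *$\Gamma(s,e)\ge c\theta^2N$ for every $e\in\mathcal C$ and every binary $s$ compatible with $e$.*
2. *Every run of the attack with $\sum_n\delta_n\ge C/\sqrt N$ satisfies*
$$c\,\theta N\le\langle F\rangle\le C\,\theta N .$$

*Thus, at a fixed budget, a constant fraction of the switches flips per step on average, however small the steps are.*

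The starting point is arbitrary, so the theorem applies to every sufficiently long window of a run. Since $1/\sqrt N$ is the root mean square pixel value, the required total step length is a constant number of pixel amplitudes.

Throughout this section, $\theta_0$ is taken small enough, and "with high probability" refers to $\theta N\to\infty$.

### A. Response to Changing a Few Switches

Put $t=z(0)$, $b=b(s^0)$, $v^0=v(s^0)$, $e^0=\bar e(s^0)$, and
$$\rho=\sum_i\sqrt{P_{ii}},\qquad\lambda=\frac{2\epsilon\rho}{\sqrt{\pi M}}=\Theta(\theta),\qquad\omega=\theta^{1/15}.$$

The entries of $t$ are conditionally Gaussian with variance close to one. With high probability, at most $CN\theta^{2/3}$ of them have magnitude below $\theta^{2/3}$. Also $\|z(e)-t\|\le C\theta\sqrt N$ on $\mathcal C$. Hence every compatible pattern satisfies
$$\|s-s^0\|_0\le CN\theta^{2/3}.\tag{3}$$
The same count, with $\delta\sqrt N$ in place of $\theta$, shows that the *first* step from the clean input flips a vanishing fraction of switches as $\delta\sqrt N\to0$. Theorem 1 says that this does not persist.

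A *scale* is a number $k\in[\theta N,\sqrt\theta N]$. Write $\kappa=k/N$ and $L=\log(1/\kappa)$. Let $\mathcal K_k$ be the set of patterns differing from $s^0$ in at most $k$ entries. Subtracting the two backward recursions gives
$$v(s)-v^0=T(s)^T\big(b\circ(s-s^0)\big).\tag{4}$$

The next three lemmas are proved in Appendix A. The first says that distinct neurons act on the first layer in nearly orthogonal directions.

**Lemma 2.** *With high probability, $\|v_\ell(s^0)\|^2=(1+O(\sqrt\theta))M/2$ for all $\ell$. Moreover, for every scale $k$, all $s,s'\in\mathcal K_k$ and all $k$-sparse unit vectors $f,f'$,*
$$\big|\langle T(s)^Tf,T(s')^Tf'\rangle-\langle f,f'\rangle\big|\le C\sqrt{\kappa L},$$
$$|\langle T(s)^Tf,v^0\rangle|+|\langle f,b\rangle|\le C\sqrt{kL}.$$

Let $\mathcal D_k$ be the set of sums $T(s)^Tf+T(s')^Tf'$, where $s,s'\in\mathcal K_k$ and $f,f'$ are $k$-sparse with norms at most $L\sqrt k$. The second lemma expands the white box distortion along these directions.

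**Lemma 3.** *With high probability, for every scale $k$ and every $d\in\mathcal D_k$,*
$$\Big|\,\epsilon\|PW_1^T(v^0+d)\|_1-(v^0+d)^TW_1Pe^0-\tfrac\lambda2\|d\|^2\Big|\le\tfrac14\omega\lambda k .$$

Define $\zeta=z(e^0)-\lambda\,b\circ s^0$. This is the pre-activation under the one-step attack, with each neuron's effect on itself removed.

**Lemma 4.** *With high probability there is a set $U$ of neurons such that:*

- *(a) $\sum_{j\in U}(1+b_j^4)\le C\theta N$.*
- *(b) For $j\notin U$, both $\zeta_j$ and $\zeta_j+\lambda b_j$ have the sign of $t_j$ and magnitude at least $128\lambda(1+|b_j|)$.*
- *(c) The set $J_*=\{j:b_j=-1,\ \lambda/4\le\zeta_j\le3\lambda/4\}$ has at least $c\theta N$ elements.*

The rest of the argument is deterministic on these events.

Let $d=v(s)-v^0$, and suppose that $d$ and $d+p$ lie in $\mathcal D_k$. For any $e\in\mathcal C$, Hölder's inequality gives
$$\epsilon\|PW_1^T(v(s)+p)\|_1\ge\epsilon\|PW_1^Tv(s)\|_1-\Gamma(s,e)+p^TW_1Pe .$$
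Expanding both norms by Lemma 3, we obtain
$$p^TW_1P(e-e^0)\le\Gamma(s,e)+\lambda p^Td+\tfrac\lambda2\|p\|^2+\tfrac12\omega\lambda k.\tag{5}$$

### B. The Gap Never Closes

**Lemma 5.** *Let $s$ be binary and compatible with $e\in\mathcal C$. Put*
$$\Gamma=\Gamma(s,e),\qquad J=\{j:s_j\ne s^0_j\},\qquad X=\sum_{j\in J\setminus U}(1+|b_j|)^2 .$$
*Then $\Gamma\ge c\lambda\theta N$, $\ \lambda X\le\Gamma/32$, and $\lambda|J\cup U|\le C\Gamma$.*

*Proof.* Let $k=\theta N+|J\cup U|$. This is a scale by (3), and $k\le X+C\theta N$.

By Lemma 4(b), the pattern at $e^0$ agrees with $s^0$ outside $U$. So the secant pattern $\tilde s$ between $e^0$ and $e$ lies in $\mathcal K_k$.

Take $f$ supported on $J\cup U$ with $\|f\|\le L\sqrt k$, and apply (5) with $p=T(\tilde s)^Tf$. By (1), the left side is $f^T(z(e)-z(e^0))$. We evaluate the right side with (4) and Lemma 2, which gives
$$f^T\big(z(e)-\zeta-\lambda\,b\circ s\big)\le\Gamma+\tfrac\lambda2\|f\|^2+\omega\lambda k.\tag{6}$$

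First choose $f_j=-(1+|b_j|)\,\mathrm{sgn}\,t_j$ on $J\setminus U$, and zero elsewhere. Its norm is at most $C\sqrt{kL}$ by Lemma 2. These switches have changed, so $f_jz_j(e)\ge0$. By Lemma 4(b), the left side of (6) is at least $128\lambda X$. Therefore
$$127\lambda X\le\Gamma+C\omega\lambda\theta N.\tag{7}$$

Next choose $f_j=(2s_j-1)/4$ on $J_*$, and zero elsewhere. Note that $J_*\subseteq U$ by Lemma 4(b). Compatibility gives $f_jz_j(e)\ge0$. For either value of $s_j$, we have $-f_j(\zeta_j-\lambda s_j)\ge\lambda/16$. Hence (6) and (7) give
$$\frac{\lambda|J_*|}{32}\le\Gamma+\omega\lambda k\le2\Gamma+C\omega\lambda\theta N .$$
Since $\omega$ is small, Lemma 4(c) yields $\Gamma\ge c\lambda\theta N$. The last term of (7) is then at most $\Gamma$, and the other two claims follow. ∎

This proves part 1 of Theorem 1.

### C. Counting the Flips

By (2), every step promises a gain, yet $y$ is bounded. We now show that cancelling these gains takes many flips.

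*Proof of Theorem 1, part 2.* Consider one step from $(e,s)$ to $(e',s')$, with relative step size $\eta$. Let $\Gamma,J,X$ and $\Gamma',J',X'$ be the quantities of Lemma 5 at its two ends. Let $I$ be the set of flipped switches and $F=|I|$. Then $I\subseteq J\cup J'$. The scale $k=\theta N+|J\cup J'\cup U|$ satisfies
$$\lambda F\le\lambda k\le C(\Gamma+\Gamma').\tag{8}$$

Put $\bar e=\bar e(s)$ and $\hat e=\bar e-(e'-e)/\eta$. Each coordinate of $(e'-e)/\eta$ has the sign of $\bar e_i$ and magnitude at most $2\epsilon$, so $\hat e\in\mathcal C$. By (2),
$$\hat\Gamma:=\Gamma(s,\hat e)=g(s)^T(e'-e)/\eta\ge\Gamma .$$
Let $\tilde s$ be the secant pattern of the step and $p=v(\tilde s)-v(s)$. By (1),
$$y(e')-y(e)=\eta\big[\hat\Gamma-p^TW_1P(\hat e-\bar e)\big].$$

By (4) and Lemma 2, the vectors $d\pm2p$ lie in $\mathcal D_k$. Apply (5) to $(\hat e,2p)$ and to $(\bar e,-2p)$, and add. Since $\Gamma(s,\bar e)=0$,
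$$2p^TW_1P(\hat e-\bar e)\le\hat\Gamma+4\lambda\|p\|^2+\omega\lambda k .$$

The same two facts give $\|p\|^2\le\sum_{j\in I}b_j^2+\omega k$. Split this sum according to $U$. Cauchy–Schwarz and Lemma 4(a) give
$$\sum_{j\in I}b_j^2\le X+X'+C\sqrt{\theta NF}.$$
Combining these bounds with Lemma 5 and (8), we get
$$y(e')-y(e)\ge\eta\Big[\tfrac12\Gamma-\tfrac18(\Gamma+\Gamma')-C\lambda\sqrt{\theta NF}\Big].\tag{9}$$

Now sum over the run, and put $S=\sum_n\eta_n$. The steps are nonincreasing and the gaps are at most $C\theta N$. Summation by parts therefore gives
$$\sum_n\eta_n\Gamma_{n+1}\le\sum_n\eta_n\Gamma_n+C\theta N.\tag{10}$$
The left side of (9) sums to at most $C\theta N$. By Jensen's inequality,
$$\tfrac14\langle\Gamma\rangle\le C\lambda\sqrt{\theta N\langle F\rangle}+C\theta N/S .$$

The hypothesis on the total step length says that $S\ge C_1/\theta$, with $C_1$ as large as we choose. Since $\langle\Gamma\rangle\ge c\lambda\theta N$, the last term can be absorbed. Thus
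$$c\lambda\theta N\le\langle\Gamma\rangle\le C\lambda\sqrt{\theta N\langle F\rangle},$$
which is the lower bound on $\langle F\rangle$.

Finally, (8) and (10) give $\lambda\langle F\rangle\le C\langle\Gamma\rangle$. Together with the last display, this yields $\langle F\rangle\le C\theta N$. ∎

*Remark.* The condition on $\theta N$ is sharp in order. If $\theta N\to0$, then with probability tending to one $e^0$ flips no switch and is a fixed point of the attack. This is shown at the end of the proof of Lemma 4.

## V. Analysis for Large Budgets

We now fix any $\theta\in(0,1)$. A perturbation is *live* if every layer has at least $M/A$ positive pre-activations. This excludes degenerate points at which a layer is almost switched off. For small $\theta$, (3) shows that all of $\mathcal C$ is live with high probability.

**Theorem 2.** *For large $N$, the following hold with probability at least $1-e^{-cN}$.*

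1. *If $e$ is live and $s$ is a compatible pattern with at most $cN$ fractional entries, then $\Gamma(s,e)\ge cN$. In particular, every step from a live point changes at least $cN$ pixels.*
2. *At every live local maximum of $y$ on $\mathcal C$, at least $cN$ pre-activations are exactly zero.*
3. *If $H=1$, every run of live iterates with $\sum_n\delta_n\ge C\epsilon$ has $\langle F\rangle\ge cN$.*

*Thus, at every nondegenerate optimal attack, a constant fraction of the neurons has no SNR margin at all.*

A plain first moment argument cannot prove this. By Lemma 1, each live binary $s$ is compatible with $\bar e(s)$ with probability exactly $2^{-HM}$. So the expected number of live fixed points tends to one. We show that this expectation comes from rare networks whose output weights are unbalanced.

We need the following small ball estimate, proved in Appendix A.

**Lemma 6.** *Let $Z\sim\mathcal N(m,\Pi)$, where $\Pi$ is an orthogonal projector. For any index set $I$ and any $\tau>0$,*
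$$\Pr\big(|Z_i|\le\tau\ \text{ for all } i\in I\big)\le e^{|I|/2}\,\tau^{\operatorname{tr}\Pi_{II}}.$$

*Proof of Theorem 2.* Let $\mathcal S$ be a deterministic family of live patterns with $|\mathcal S|\le2^{HM}e^{c_1N}$. The constant $c_1\le1$ is chosen in Step 2. No constant in Steps 1–3 depends on the choice of $\mathcal S$.

Fix $s\in\mathcal S$, and write $\bar z=z(s,\bar e(s))$. The frozen output is $\bar y=g^Tx+\epsilon\|g\|_1$, and it equals $v_\ell^T\bar z_\ell$ for every $\ell$.

Reveal $a$, then the vectors $W_\ell^Tv_\ell$ from the top down, and then the $\bar z_\ell$ from the bottom up. The successive conditional laws are
$$b_\ell\sim\mathcal N\big(0,\tfrac2M\|v_{\ell+1}\|^2I\big),\quad g\sim\mathcal N\big(0,\|v_1\|^2P\big),\quad\bar z_\ell\sim\mathcal N\Big(\frac{\bar y\,v_\ell}{\|v_\ell\|^2},\,\sigma_\ell^2\Pi_\ell\Big).\tag{11}$$
Here $\Pi_\ell$ projects orthogonally to $v_\ell$. The scales are $\sigma_1=\|x+P\bar e\|\ge1-\theta$ and $\sigma_\ell^2=\frac2M\|D_{\ell-1}\bar z_{\ell-1}\|^2$.

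*Step 1: few entries are small.* For every $\beta>0$ there is $\tau>0$ with the following property. With probability $1-e^{-cN}$, for all $s\in\mathcal S$, each of $b_\ell$, $g/\sqrt N$ and $\bar z_\ell$ has at most $\beta N$ entries of magnitude at most $\tau$.

To prove this, assume $\beta\le1/(2A^2)$ and follow the order of revealing. Since $s$ is live, the claim for one vector bounds the scale of the next from below. Every projector in (11) has $\operatorname{tr}\Pi_{II}\ge|I|/A-1$. For small $\tau$, Lemma 6 therefore beats the union bound over the $e^{CN}$ choices of $s$ and $I$.

*Step 2: many switches are inconsistent.* Put $\varsigma_j=1$ if $s_j>0$, and $\varsigma_j=-1$ otherwise. Call $j$ *violated* if $\varsigma_j\bar z_j<0$. Consider the reflection-invariant statistic
$$V(s)=\sum_{j\text{ in layer }H}\varsigma_j\,a_j\,\mathrm{sgn}\,\bar z_j .$$

For fixed $s$, Step 1, (11) and Gaussian concentration give $\bar y\ge cN$ and $\sigma_H\le C$, except with probability $e^{-cN}$. By (11), we can write
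$$\bar z_H=\alpha\,(s_H\circ a)+\sigma_H\chi,\qquad\alpha=\frac{\bar y-\sigma_Hv_H^T\chi}{\|v_H\|^2},$$
where $\chi$ is standard Gaussian and independent of $a$. Outside another event of probability $e^{-cN}$, we have $\alpha/\sigma_H\ge c'$. Then
$$V(s)\ge\sum_j\varsigma_j\,\mathrm{sgn}\big(c'\mathbf 1\{s_j=1\}+a_j\chi_j\big).$$
The right side is a sum of independent signs with mean at least $cN$. Hoeffding's inequality gives $\Pr(V(s)\le c_2N)\le e^{-c_2N}$ for some $c_2>0$.

By Lemma 1, the violated set is uniform and independent of $V(s)$. The probability that some $s\in\mathcal S$ has both $V(s)\le c_2N$ and at most $c_3N$ violations is therefore at most
$$e^{(c_1-c_2)N}\sum_{i\le c_3N}\binom{HM}{i}.$$
This is $e^{-cN}$ if $c_1\le c_2/3$ and $c_3\le c_2/4$ is small.

Suppose instead that some $s$ has $V(s)>c_2N$ and at most $c_3N$ violations. Then
$$\sum_ja_j\ge V(s)-2c_3N\ge c_2N/2 .$$
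This event does not involve $s$, and it has probability $e^{-cN}$. So, with probability $1-e^{-cN}$, every $s\in\mathcal S$ has more than $c_3N$ violations.

*Step 3: the gap is large.* Let $s\in\mathcal S$ be compatible with $e$. Then $\varsigma_jz_j(e)\ge0$ for every $j$. Steps 1 and 2 give $\|z(e)-\bar z\|\ge c\sqrt N$, and hence $\|e-\bar e(s)\|\ge c$.

It follows that $|e_i-\bar e_i|\ge c\epsilon$ for at least $cN$ pixels. By Step 1 with a smaller $\beta$, half of these pixels have $|g_i|\ge c\sqrt N$. Therefore $\Gamma(s,e)\ge c_4N$.

*Step 4: conclusions.* Round the entries of a pattern to multiples of $1/q$. This preserves compatibility and changes the gap by at most $CN/q$. Fix $q$ so that this is at most $c_4N/2$.

Let $\mathcal S$ consist of all live rounded patterns with at most $c_5N$ fractional entries. For small $c_5$, this family has the permitted size, which proves the gap bound in part 1. A step that changes $m$ pixels has $\Gamma\le2\epsilon\sqrt m\,\|g\|\le C\sqrt{mN}$, so $m\ge cN$.

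For part 2, let $e$ be a live local maximum. Replace ReLU by softplus functions converging uniformly to it. Maximize the smoothed output minus $\|e'-e\|^2$ over the points $e'\in\mathcal C$ in a small closed ball around $e$. The maximizers converge to $e$. Along a subsequence, the softplus slopes converge to a pattern $s$ compatible with $e$.

The first-order conditions give $\Gamma(s,e)=0$ in the limit. By part 1, $s$ has more than $c_5N$ fractional entries. Each of them belongs to a zero pre-activation.

For part 3, when $H=1$ the secant pattern of a step satisfies $\|g(\tilde s)-g(s)\|\le C\sqrt{NF}$. Also $\|e'-e\|\le2\eta$. By (1) and (2),
$$y(e')-y(e)\ge\eta\big(cN-C\sqrt{NF}\big).$$
Sum over the run and apply Jensen's inequality. ∎

## VI. Conclusions

In the random networks studied here, high SNR holds at the clean input but is destroyed by the attack itself. The switching rate of an iterative attack is governed by its total budget. Neither smaller steps nor a fixed front end projection satisfying Assumption 3 removes it. This does not contradict [1, Theorem 3], whose bias condition excludes our model. It shows that a statement at a fixed input cannot in general be carried along the trajectory.

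Our results assume Gaussian hidden weights, zero biases, width proportional to dimension, and a front end whose support stays fixed. We have not found the leading constant in Theorem 1. For depth at least two and budgets above $\theta_0$, we prove the static statements of Theorem 2 but not a switching rate. Trained networks and attacks with momentum remain open.

## Appendix A: Proofs of Lemmas

The statements of Lemmas 2 and 3 are reflection invariant. By Lemma 1, we may prove them with $s^0$ fixed and independent of the weights, with $M/2+O(N\sqrt\theta)$ ones in each layer. It suffices to treat the scales $k=2^i\theta N$, since the others follow by rounding up.

At each scale, the patterns in $\mathcal K_k$ have a $\kappa$-net in $\ell_\infty$ of size $e^{CkL}$. The $k$-sparse unit vectors have a $\kappa$-net in $\ell_2$ of the same size. The map $(s,f)\mapsto T(s)^Tf$ is $C$-Lipschitz in these norms.

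### A. Near Orthogonality (Lemma 2)

Fix $s,f,s',f'$. We have $T(s)^Tf=p_1$, where
$$p_H=f_H,\qquad p_\ell=f_\ell+D_\ell W_{\ell+1}^Tp_{\ell+1}.$$
Define $p'_\ell$ likewise. The matrix $W=W_{\ell+1}$ is independent of $p_{\ell+1}$ and $p'_{\ell+1}$.

Expand $\langle p_\ell,p'_\ell\rangle$. The two cross terms are centered Gaussians of variance $O(1/N)$. The term $p_{\ell+1}^TWD_\ell D'_\ell W^Tp'_{\ell+1}$ is a sum of independent subexponential variables, with mean
$$\tfrac2M\operatorname{tr}(D_\ell D'_\ell)\,\langle p_{\ell+1},p'_{\ell+1}\rangle=\big(1+O(\sqrt\kappa)\big)\langle p_{\ell+1},p'_{\ell+1}\rangle .$$
For any constant $C_1$, Bernstein's inequality gives, except with probability $Ce^{-C_1kL}$,
$$\langle p_\ell,p'_\ell\rangle=\langle f_\ell,f'_\ell\rangle+\langle p_{\ell+1},p'_{\ell+1}\rangle+O(\sqrt{\kappa L}).$$
Induction over the layers gives the first inequality at the fixed parameters.

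The vectors $v_\ell(s^0)/\sqrt M$ obey the same recursion, with zero input below the top layer. Also $|v_H(s^0)^Tf_H|\le\sqrt k$. This gives the bound involving $v^0$.

For $\ell<H$, the quantity $f_\ell^Tb_\ell$ is conditionally Gaussian with bounded variance. For $\ell=H$, it is at most $\sqrt k$ in magnitude. This gives the bound involving $b$.

A union bound over the nets extends these estimates to all parameters, with failure probabilities summable over scales. The norm estimate follows from the same recursion, using deviation $\sqrt\theta$, and fails with probability at most $Ce^{-c\theta N}$. ∎

### B. Expansion of the White Box Distortion (Lemma 3)

Condition on all weights except $W_1$, on the event of Lemma 2. Let $\hat v=v^0/\|v^0\|$, and write $v^0+d=\alpha(\hat v+u)$ with $u\perp\hat v$. Lemma 2 gives
$$\alpha=\big(1+O(\sqrt\kappa)\big)\sqrt{M/2},\qquad\alpha^2\|u\|^2=\|d\|^2+O(k\kappa L^3),\qquad\|u\|\le r:=CL\sqrt\kappa .$$

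The vector $\gamma=PW_1^T\hat v\sim\mathcal N(0,P)$ is independent of all the vectors $W_1^Tu$, and $e^0=\epsilon\,\mathrm{sgn}\,\gamma$. Define
$$B(q)=\|\gamma+q\|_1-(\mathrm{sgn}\,\gamma)^T(\gamma+q).$$
The first two terms in the lemma combine to $\epsilon\alpha B(PW_1^Tu)$. With $\mu=\sqrt{2/\pi}$, we have $\lambda=\epsilon\mu\rho/\sqrt{M/2}$. It therefore suffices to prove
$$\sup_u\Big|B(PW_1^Tu)-\tfrac12\mu\rho\|u\|^2\Big|\le CN\kappa^{7/6}L^2.\tag{12}$$
Indeed, the total error is then at most $C\lambda k\kappa^{1/6}L^2\le\omega\lambda k/4$.

Put $\rho_i=\sqrt{P_{ii}}$ and $G(\tau)=\sum_i\rho_i\mathbf 1\{|\gamma_i|\le\rho_i\tau\}$. By Hermite expansion, an even function of two standard Gaussians with correlation $\varrho$ has covariance at most $\varrho^2$ times its variance. Hence
$$\mathbb EG(\tau)\le N\tau,\qquad\operatorname{var}G(\tau)\le\tau\sum_{i,i'}\frac{P_{ii'}^2}{\rho_i\rho_{i'}}\le AN\tau .$$

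*Fluctuation given $\gamma$.* Except with probability $C/k$, we have $G(r^{2/3})\le2Nr^{2/3}$. Every $q$ with $\|q\|\le Cr\sqrt N$ then has $|q_i|\ge|\gamma_i|$ in at most $CNr^{2/3}$ coordinates.

Subgradients of $B$ at $q$ are supported on those coordinates and have entries bounded by 2. So $B$ is $\Lambda$-Lipschitz on this ball, with $\Lambda=C\sqrt N\,r^{1/3}$. Extend it from the ball to a $\Lambda$-Lipschitz function on $\mathbb R^N$.

Gaussian concentration and a union bound over a $\kappa$-net of the vectors $u$ give a uniform deviation from the conditional mean of at most
$$C\Lambda r\sqrt{kL}+C\Lambda\kappa\sqrt N\le CN\kappa^{7/6}L^2,$$
except with probability $e^{-k}$. All the arguments $PW_1^Tu$ lie in the ball, by the bound on $\|W_1\|$. The extension changes the conditional means by only $O(Ne^{-cN})$.

*The conditional mean.* For a standard Gaussian $Z$,
$$\mathbb E\big[B(PW_1^Tu)\mid\gamma\big]=2\sum_i\mathbb E_Z\big(\|u\|\rho_iZ-|\gamma_i|\big)_+=2\int_0^\infty G(\tau)\,Q(\tau/\|u\|)\,d\tau .$$
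Its expectation over $\gamma$ is
$$\mu\rho\big(\sqrt{1+\|u\|^2}-1\big)=\tfrac12\mu\rho\|u\|^2+O(Nr^4).$$
Uniformly over $\|u\|\le r$, its deviation from this value is at most $2\int|G-\mathbb EG|\,Q(\tau/r)\,d\tau$. That integral has expectation at most $C\sqrt N\,r^{3/2}$. By Markov's inequality, it exceeds $N\kappa^{7/6}L^2$ with probability at most $Ck^{-5/12}$.

The failure probabilities sum over dyadic scales to $o(1)$, which proves (12). ∎

### C. Pre-activations Near Threshold (Lemma 4)

Here we use the original network. Write $h_\ell$ and $v_\ell$ for the forward and backward vectors at the clean input. Note that $v_\ell^Tt_\ell=y(0)=O_P(\sqrt N)$ for every $\ell$.

Reveal the forward pass, then $a$ and the backward pass, and then the forward pass at $e^0$. Each pass multiplies $W_\ell$ or $W_\ell^T$ by a vector that is already known. Gaussian conditioning thus provides standard Gaussian vectors $\phi_\ell,\xi_\ell,\chi_\ell$, independent of one another and of $a$, such that
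$$t_\ell=\sigma_\ell\phi_\ell,\qquad b_\ell=\sigma'_\ell\xi_\ell+\alpha'_\ell h_\ell\quad(\ell<H),$$
$$z_\ell(e^0)-t_\ell=\alpha_\ell t_\ell+\beta_\ell v_\ell+\nu_\ell\chi_\ell.\tag{13}$$
The coefficients are random scalars, which we now bound.

The scales $\sigma_\ell$ and $\sigma'_\ell=\sqrt{2/M}\,\|v_{\ell+1}\|$ tend to one in probability. Taking the inner product of $b_\ell$ with $h_\ell$ gives $\alpha'_\ell=O_P(N^{-1/2})$. Since $\|h_\ell\|_\infty=O_P(\sqrt{\log N})$, with high probability $|b_j|\le1+2|\xi_j|$ for every $j$. For the top layer this holds with an auxiliary $\xi_H$.

Let $u$ be the change in the input to layer $\ell$ caused by $e^0$. Then $\alpha_\ell=h_{\ell-1}^Tu/\|h_{\ell-1}\|^2$, and $\nu_\ell$ is at most $\|u\|$ times the standard deviation of an entry of $W_\ell$. So $|\alpha_\ell|+\nu_\ell\le C\theta$.

To find $\beta_\ell$, put $w_\ell=z_\ell(e^0)-t_\ell$. Concentration of $\|\gamma\|_1$ and Lemma 2 give
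$$v_1^Tw_1=\epsilon\|g(s^0)\|_1=\big(1+O(\sqrt\theta)\big)\lambda M/2 .$$
With $\tilde s$ the secant pattern between $0$ and $e^0$,
$$v_{\ell+1}^Tw_{\ell+1}-v_\ell^Tw_\ell=\big(b_\ell\circ(\tilde s_\ell-s^0_\ell)\big)^Tw_\ell=O(\theta^{1/5}\cdot\theta N).$$
The last bound uses (3), Lemma 2 and $\|w_\ell\|\le C\theta\sqrt N$.

Take the inner product of (13) with $v_\ell$. The terms $\alpha_\ell y(0)$ and $\nu_\ell v_\ell^T\chi_\ell$ are $O_P(\theta\sqrt N)$. Hence $\beta_\ell=(1+O(\theta^{1/5}))\lambda$ with high probability. For a neuron $j$ in layer $\ell$, we conclude that
$$\zeta_j=\sigma''_\ell\phi_j+\nu_\ell\chi_j+O\big(\theta^{1/5}\lambda|b_j|\big),\qquad\sigma''_\ell\in[0.9,1.1].$$

Define
$$U=\big\{j:\ |\phi_j|\le C_2\,\theta\,(1+|\xi_j|+|\chi_j|)\big\}.$$
For a large constant $C_2$, this gives (b).

The sum in (a) is bounded by a sum of i.i.d. terms whose first two moments are $O(\theta)$. Chebyshev's inequality gives (a).

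For (c), take the top-layer neurons with $a_j=-1$, $\phi_j\in[0.45\lambda,0.55\lambda]$ and $|\chi_j|\le c$. For small $c$, they all lie in $J_*$. Their number is binomial with mean $\Theta(\theta N)$, which proves (c). ∎

For the remark in Section IV, note that (13) gives $|\beta_\ell|\le C\theta$ for every $\theta$, simply by comparing norms. So only switches in $U$ can flip at $e^0$. Since $\mathbb E|U|\le C\theta N$, none flips with probability tending to one when $\theta N\to0$.

### D. Small Ball Estimate (Lemma 6)

Gaussian integration gives
$$\mathbb E\,e^{-\|Z_I\|^2/2\tau^2}\le\det\big(I+\Pi_{II}/\tau^2\big)^{-1/2}.$$
Every eigenvalue $\sigma$ of $\Pi_{II}$ lies in $[0,1]$, so $1+\sigma/\tau^2\ge\tau^{-2\sigma}$. The right side is therefore at most $\tau^{\operatorname{tr}\Pi_{II}}$. Markov's inequality completes the proof. ∎
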